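# Learning with Delayed Payoffs in Population Games using Heterogeneous Revision Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study large populations of memoryless agents that revise their strategies on the basis of delayed payoffs. Known remedies for the resulting oscillations give the agents a stored anchor, a forecast, or a decreasing revision rate. We show that unequal but constant revision rates are enough. All agents use one time-invariant protocol: they copy a random member of their population, except that with small probability they make a Brown–von Neumann–Nash (BNN) move. Let $d^\star$ be the variance of the agents' mean revision times divided by their average. We consider contractive games with Lipschitz differential, and payoff lags that have exponential tails and are common to the strategies of a population. For sufficiently rare BNN moves, we prove that $d^\star$ is the exact delay margin. If the mean delay stays uniformly below $d^\star$, the social state converges to the Nash equilibrium set from every initial condition, with Nash gap $O(1/t)$. If it stays uniformly above $d^\star$, convergence fails in matching pennies. Two revision rates, tuned to a delay bound $B$ and a payoff bound $L$, give a gap of $O(LB\ln \bar n/t)$ for a fixed number of populations with at most $\bar n$ strategies each. With a single revision rate, no memoryless protocol that is monotone, symmetric, and regular in the state improves on $t^{-1/2}$.

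## I. Introduction

Consider many agents that repeatedly choose among finitely many strategies, such as routes in a road network. From time to time, each agent looks at the payoffs and reconsiders its choice. A basic goal is to find simple revision rules that lead the agents to a Nash equilibrium without coordination.

The population game framework [2] describes such a rule by a *revision protocol*, which maps the current population state and payoffs to switching probabilities. The agents keep no record of the past. In contractive games, which include congestion games with increasing costs and zero-sum games, several classical protocols converge to the Nash equilibrium set [4].

Delayed payoffs can destroy this convergence. Park and Leonard [1] asked for a protocol that restores it. Their Kullback–Leibler Divergence Regularized Learning (KLD-RL) model pulls the agents toward a stored anchor, which the whole society resets at agreed times. They prove convergence, without a rate, in contractive games that are strictly contractive or have an interior equilibrium.

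We show that a population can do without the anchor, the resets, and the agreement, provided its members revise at different rates. When agents mostly imitate one another, the slow ones retain the past state and the fast ones carry the recent response to payoffs. The population then extrapolates its own motion, although no member does. The horizon of this extrapolation is

$$d^\star=\frac{\text{variance of the mean revision times}}{\text{average of the mean revision times}}.$$

The main contributions are as follows. The first two assume a game with Lipschitz differential, an exponentially decaying lag common to the strategies of each population, and a small payoff sensitivity.

- For a protocol that mixes imitation with BNN moves, we prove global convergence with Nash gap $O(1/t)$ in every such contractive game whenever the mean delay stays uniformly below $d^\star$ (Theorem 1). The delay may vary discontinuously and differ between populations. The game need not be strictly contractive or have an interior equilibrium. With two revision rates, the bound is linear in the delay and logarithmic in the number of strategies (Corollary 1).
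- We prove that the threshold is exact. When the mean delay stays uniformly above $d^\star$, the same protocol remains bounded away from equilibrium in matching pennies (Theorem 2).
- We prove that redesigning the protocol cannot replace heterogeneity. With one revision rate and any positive constant delay, no protocol that is regular in the sense of Definition 1 converges faster than $t^{-1/2}$ in matching pennies (Theorem 3).

Section II states the problem and §III reviews related work. Section IV presents the protocol and its delay margin, and §V treats populations with a single revision rate. Section VI gives examples and §VII concludes. Proofs are in the Appendix.

## II. Problem Description

There are $M$ populations of unit mass. Population $k$ has $n^k$ strategies, and its state $x^k$ lies in the simplex $\mathbb X^k\subset\mathbb R^{n^k}$. The social state $x=(x^1,\dots,x^M)$ lies in $\mathbb X=\prod_k\mathbb X^k$, whose tangent space is $T\mathbb X$.

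| Notation | Meaning |
|---|---|
| $\bar n$ | $\max_k n^k$, assumed to be at least 2 |
| $\lVert\cdot\rVert$ | $\ell_1$ norm for states and velocities, $\ell_\infty$ norm for payoffs |
| $u'$, $u_+$, $\mathbf 1$ | transpose, entrywise positive part, all-ones vector |

### A. Population Games and Delayed Payoffs

A game is a payoff function $\mathcal F=(\mathcal F^1,\dots,\mathcal F^M)$ on $\mathbb X$. Its *Nash gap* is

$$\mathrm{Gap}(z)=\max_{\tilde z\in\mathbb X}(\tilde z-z)'\mathcal F(z).$$

The Nash equilibrium set $\mathbb{NE}(\mathcal F)$ is the zero set of the gap. For continuous $\mathcal F$, compactness shows that $\mathrm{Gap}(x(t))\to0$ implies convergence of $x(t)$ to this set.

**Assumption 1.** The game is contractive: $(z-\tilde z)'(\mathcal F(z)-\mathcal F(\tilde z))\le0$ for all $z,\tilde z\in\mathbb X$. It is differentiable, and there is $L>0$ such that, for all $z,\tilde z\in\mathbb X$ and $h\in T\mathbb X$,

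$$\|\mathcal F(z)\|\le L,\qquad \|D\mathcal F(z)h\|\le L\|h\|,\qquad \|(D\mathcal F(z)-D\mathcal F(\tilde z))h\|\le L\|z-\tilde z\|\,\|h\|.$$

**Example 1 (Matching pennies).** Take two populations with two strategies each. Write $\chi_k=x_1^k-x_2^k$ and let

$$\mathcal F^1(x)=L\chi_2\,(1,-1),\qquad \mathcal F^2(x)=-L\chi_1\,(1,-1).\tag{1}$$

Assumption 1 holds, with equality in the contractivity condition, and $\mathrm{Gap}(x)=L(|\chi_1|+|\chi_2|)$.

The agents observe a payoff vector $p(t)$ produced by a payoff dynamics model (PDM). We set $x(t)=x(0)$ for $t<0$.

**Assumption 2.** The signal $p$ is measurable and $\|p(t)\|\le L$. There are $B>0$ and probability measures $\pi_t^k$ on $[0,\infty)$ such that

$$\Big\|p^k(t)-\int\mathcal F^k(x(t-s))\,\pi_t^k(\mathrm ds)\Big\|\le 2Le^{-t/B},\qquad \pi_t^k((s,\infty))\le e^{1-s/B}.\tag{2}$$

We call $d^k(t)=\int s\,\pi_t^k(\mathrm ds)$ the *mean delay*. The tail bound gives $d^k(t)\le2B$. Assumption 2 covers the two main mechanisms of [1].

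1. *Time-dependent delay:* $p^k(t)=\mathcal F^k(x(t-d^k(t)))$ for any measurable $d^k(t)\in[0,B]$.
2. *Smoothing PDM:* $\dot p=-\lambda(p-\mathcal F(x))$ with $\|p(0)\|\le L$. Here $d^k(t)=B=1/\lambda$.

### B. Strategy Revision at Heterogeneous Rates

Each population is divided into finitely many classes, in the same proportions. Class $a$ has mass $\mu_a>0$, with $\sum_a\mu_a=1$. Its members revise at the arrival times of independent Poisson processes of rate $1/\tau_a$. Let $x_a^k\in\mathbb X^k$ be the strategy distribution in class $a$, so that $x^k=\sum_a\mu_ax_a^k$.

A revising agent moves from strategy $i$ to $j$ with probability $\mathcal T_{ij}^k(x^k,p^k)$. This probability does not depend on time, on the past, or on the agent's class. In the large population limit, the evolutionary dynamics model (EDM) is

$$\tau_a\dot x_{a,j}^k=\sum_ix_{a,i}^k\mathcal T_{ij}^k(x^k,p^k)-x_{a,j}^k.\tag{3}$$

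With one class, this is the standard model. Our results apply to every locally absolutely continuous solution, and statements about derivatives hold almost everywhere. Define

$$\bar\tau=\sum_a\mu_a\tau_a,\qquad d^\star=\frac1{\bar\tau}\sum_a\mu_a(\tau_a-\bar\tau)^2.\tag{4}$$

**Problem 1.** Find a protocol for which (3) converges to $\mathbb{NE}(\mathcal F)$ under delayed payoffs. Determine how much delay it tolerates and how fast it converges.

## III. Literature Review

The BNN dynamics was introduced in [3], where it was shown to solve symmetric zero-sum games at rate $1/t$ without delay. Hofbauer and Sandholm [4] proved convergence of integrable excess payoff dynamics in contractive games. We use their Lyapunov function, which is a $\delta$-storage function in the sense of [5], [6]. Choosing an $\ell_q$ potential with $q$ of order $\ln\bar n$ is a standard device in online learning [7].

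Much of the work on delays in evolutionary games concerns local stability and Hopf bifurcation in small games, e.g., [8]. The closest global result is that of Park and Leonard [1]. Compared with it, we remove the stored anchor, the synchronized resets, and the conditions of strict contractivity or interior equilibrium. We also remove the bounds on $\dot d$ and the restriction of the smoothing PDM to affine games, and we obtain a rate. In exchange, we need a Lipschitz differential, where [1] needs a continuous one. Park [9] treats delays in the execution of revisions by successively lowering a common revision rate.

Masuda [10] observed that heterogeneous adaptation rates suppress oscillations in cyclic games such as rock–paper–scissors without payoff delay. The qualitative idea that unequal rates stabilize is therefore known. To our knowledge, the exact margin (4), its global validity in contractive games, and the convergence rate under delay are new.

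Anticipation is also a known stabilizer [5], [11], [12]. Fujimoto, Abe, and Ariu [13] show that optimistic learning compensates for a fixed delay in polymatrix zero-sum games when the optimistic weight exceeds the delay. Esposito et al. [14] obtain optimal regret bounds under arbitrary delays. In these works, the learner or the payoff mechanism computes a prediction from stored data. Here $d^\star$ plays the role of the optimistic weight, but nobody computes a prediction.

For algorithms with unrestricted memory, Censor and Shehu [15] show that the minimax error in delayed monotone variational inequalities has order delay$/t$. Their lower bound concerns a Euclidean oracle model, so it is a benchmark for Corollary 1 and not a lower bound in our setting.

## IV. Learning Nash Equilibrium with Heterogeneous Revision Rates

Fix $q\ge2$. For a population state $z$ and payoff vector $r$, let $\hat r=r-(z'r)\mathbf 1$ be the excess payoff, and define

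$$\phi(u)=\nabla\tfrac12\|u_+\|_q^2,\qquad \mathcal V(z,r)=(I-z\mathbf 1')\,\phi(\hat r).\tag{5}$$

For $q=2$ we have $\phi(u)=u_+$, and $\mathcal V$ is the BNN vector field.

Let $\beta>0$ be a payoff sensitivity. A revising agent adopts strategy $j$ with probability $\beta\phi_j(\hat r)$. With the remaining probability, it copies a uniformly drawn member of its population. Thus

$$\mathcal T_{ij}^k(z,r)=z_j+\beta\,\mathcal V_j(z,r).\tag{6}$$

These are valid probabilities when $2\beta L\bar n^{2/q}\le1$. The EDM becomes

$$\tau_a\dot x_a^k=x^k+\beta\,\mathcal V(x^k,p^k)-x_a^k.\tag{7}$$

With one class, imitation has no net effect, and (7) reduces to $\bar\tau\dot x^k=\beta\mathcal V(x^k,p^k)$.

Fix a number $\bar d\ge0$ with $\bar d\ne d^\star$. Throughout, $C$ and $c$ denote positive *structural constants*, which may change from line to line. They depend only on $M$, an upper bound for $\bar n^{1/q}$, the masses $\mu_a$, and the ratios $\tau_a/\bar\tau$, $B/\bar\tau$, and $\bar d/\bar\tau$. We write

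$$\varepsilon=q\beta L.$$

"Sufficiently small" means smaller than a structural constant.

### A. Preliminary Analysis

In this subsection and in Appendices A–C, time is scaled so that $\bar\tau=1$. Set $\gamma=\min\{1/B,\min_a1/\tau_a\}$ and $\alpha=\gamma/4$.

The first lemma collects properties of the protocol.

**Lemma 1.** Let $G(z,r)=\|\hat r_+\|_q$.

(a) $\hat r'\phi(\hat r)=G^2$ and $G\le\mathbf 1'\phi(\hat r)\le CG$.

(b) If $\Delta=\mathcal V(z,r)-\mathcal V(z,\tilde r)$, then $(r-\tilde r)'\Delta\ge(c/q)\|\Delta\|^2$. In particular, $\|\Delta\|\le Cq\|r-\tilde r\|$.

(c) $\|\mathcal V(\tilde z,r)-\mathcal V(z,r)\|\le Cq\,|(\tilde z-z)'r|+CG(z,r)\|\tilde z-z\|$.

The second lemma shows where $d^\star$ comes from.

**Lemma 2.** Suppose that vectors $x_a(t)$ of any dimension satisfy $\tau_a\dot x_a=x+v-x_a$, where $x=\sum_a\mu_ax_a$. For a locally Lipschitz reference signal $w(t)$, define

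$$\xi_a=x_a-x+(\tau_a-1)w,\qquad \Xi=\sum_a\mu_a\tau_a\xi_a,\qquad X=\sum_j\Big(\sum_a\mu_a\xi_{a,j}^2\Big)^{1/2}.$$

Then $\|\Xi\|\le CX$, and

$$\dot x=v+d^\star\dot w-\dot\Xi,\tag{8}$$

$$\|\dot x-w\|\le C(X+\|v-w\|),\qquad \dot X\le-\gamma X+C(\|v-w\|+\|\dot w\|).\tag{9}$$

Along a solution of (7), we use the following signals, with $\mathcal V$ applied population by population:

$$y=\mathcal F(x),\qquad v=\beta\mathcal V(x,p),\qquad w=\beta\mathcal V(x,y).$$

Here $v$ is the actual drift and $w$ is the drift that current payoffs would produce. Informally, a delay $d$ makes $v\approx w-d\dot w$. Identity (8) then leaves the net term $(d^\star-d)\dot w$, whose sign decides stability. The next two lemmas justify this along every trajectory, including near the boundary of $\mathbb X$.

Let $G^k=G(x^k,y^k)$ and $\ell=(\sum_k(G^k)^2)^{1/2}$. Then $\mathrm{Gap}(x)\le\sqrt M\,\ell$ and $\ell\le CL$. Define a slowly varying envelope $b$ by

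$$\dot b=\alpha(2\ell-b),\qquad b(0)=1/\beta.\tag{10}$$

**Lemma 3.** Under Assumptions 1 and 2, if $\varepsilon$ is sufficiently small, then for $t\ge0$ and every $k$,

$$\ell\le b,\qquad \|\dot x\|+\|v\|+\|w\|+X\le C\beta b,\qquad |\dot\ell|\le C\varepsilon b,\tag{11}$$

$$\big|(\dot x^k)'y^k-\beta(G^k)^2\big|\le C\varepsilon\beta b^2.\tag{12}$$

Let $d_0=(\bar d+d^\star)/2$ and $t_0=d_0+2B+\alpha^{-1}\ln(1/(\beta L))$. By (10), $b(t)\le CL$ for $t\ge t_0$.

**Lemma 4.** Suppose that Assumptions 1 and 2 hold and that one of the following is true:

- $d^k(t)\le\bar d<d^\star$ for all $k$ and $t$, in which case set $\sigma=1$;
- $d^k(t)\ge\bar d>d^\star$ for all $k$ and $t$, in which case set $\sigma=-1$.

If $\varepsilon$ is sufficiently small, there is a locally Lipschitz function $W$ on $[t_0,\infty)$ such that $|W|\le C\varepsilon\beta b^2$ and

$$\sigma\,\dot y'(\dot x-w)\ge\dot W+\frac c{q\beta}\|\dot w\|^2-C\varepsilon\beta^2b^3.\tag{13}$$

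The error in (13) is cubic in $b$. This matters because the BNN dynamics itself dissipates only at cubic order.

### B. Convergence Guarantee and Exact Delay Margin

**Theorem 1.** Suppose that Assumptions 1 and 2 hold and that $d^k(t)\le\bar d<d^\star$ for all $k$ and $t$. There are structural constants $\varepsilon_0$ and $C$ such that, if $q\beta L\le\varepsilon_0$, every solution of (7) satisfies

$$\mathrm{Gap}(x(t))\le\frac{C\bar\tau}{\beta t},\qquad t>0.$$

In particular, $x(t)$ converges to $\mathbb{NE}(\mathcal F)$ from all initial states of the classes.

**Corollary 1.** Take two classes of equal mass with $\tau_1=B$ and $\tau_2=7B$, and let $q=2+\ln\bar n$. There are constants $\varepsilon_0$ and $C$, depending only on $M$, such that the choice $\beta=\varepsilon_0/(qL)$ gives

$$\mathrm{Gap}(x(t))\le\frac{C\,LB\ln\bar n}{t},\qquad t>0,$$

for every game and PDM satisfying Assumptions 1 and 2.

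*Proof.* Here $\bar\tau=4B$, $d^\star=9B/4$, and $\bar n^{1/q}\le e$. Apply Theorem 1 with $\bar d=2B$. ∎

The next theorem shows that $d^\star$ cannot be increased, however small $\beta$ is.

**Theorem 2.** Consider matching pennies (1) under Assumption 2, with $d^k(t)\ge\bar d>d^\star$ for all $k$ and $t$. Let all classes start from a common state with $\mathrm{Gap}(x(0))\ge L/2$. There are structural constants $\varepsilon_0$ and $c$ such that, if $q\beta L\le\varepsilon_0$, every solution of (7) satisfies

$$\liminf_{t\to\infty}\mathrm{Gap}(x(t))\ge c\beta L^2/q>0.$$

## V. Populations with a Single Revision Rate

A single class has $d^\star=0$. By Theorem 2, protocol (6) with small $\beta$ then fails under any given positive delay. We now show that other regular protocols cannot recover the rate of Theorem 1 either.

Consider one class and any protocol in (3). Let $f^k(\chi,\rho)$ be the value of $\dot\chi_k$ when $\chi_k=\chi$ and $p^k=(\rho,-\rho)$. In matching pennies with constant delay $d$, the dynamics is

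$$\dot\chi_1=f^1(\chi_1,L\chi_2(t-d)),\qquad \dot\chi_2=f^2(\chi_2,-L\chi_1(t-d)).\tag{14}$$

**Definition 1.** The protocols are *regular with constant $H\ge1$* if, for $k=1,2$:

1. $f^k(\chi,\rho)$ has the sign of $\rho$ whenever $|\chi|<1$;
2. $f^k(0,\cdot)$ is odd and nondecreasing;
3. $|f^k(\chi,\rho)-f^k(0,\rho)|\le H|\chi|\,|f^k(0,\rho)|$ whenever $|\chi|\le1/H$.

The replicator dynamics is regular with $H=1$. So is every pairwise comparison protocol whose switching probability is a positive nondecreasing function of a positive payoff gain, including Smith's. Protocol (6) is regular with $H=3$.

**Theorem 3.** Suppose that the protocols are regular and $d>0$. Every solution of (14) starting from an interior state other than the equilibrium satisfies

$$\limsup_{t\to\infty}\sqrt t\;\mathrm{Gap}(x(t))\ge\frac{L\sqrt d}{7H}.$$

## VI. Examples

The two examples of [1] are a congestion game with unit delay and a zero-sum game with smoothing gain $\lambda=1$. Both games are affine and contractive, and both mechanisms have mean delay 1.

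Suppose that half of the agents revise at rate 1 and half at rate $1/\tau$, with $\tau>1$. Then

$$d^\star=\frac{(\tau-1)^2}{2(\tau+1)}.$$

If $\tau>2+\sqrt5$, Theorem 1 gives convergence at rate $1/t$ in both examples for small $\beta$. If $\tau<2+\sqrt5$, Theorem 2 shows that either mechanism prevents convergence in matching pennies for all small $\beta$.

A small slow minority can also suffice. If 99% of the agents have $\tau_a=1$ and 1% have $\tau_a=20$, then $d^\star>3$.

## VII. Conclusions

In smooth contractive games, memoryless agents with small payoff sensitivity can learn Nash equilibria from delayed payoffs at rate $1/t$, provided their revision rates are sufficiently diverse. For protocol (6), the delay margin is the variance-to-mean ratio of the mean revision times.

The results do not cover the borderline case $d^k(t)=d^\star$, delays that differ between the strategies of one population, or finite populations. It would also be useful to know whether (4) is the margin when the BNN move is replaced by another $\delta$-passive rule.

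## Appendix

### A. Proofs of Lemmas 1–3

*Proof of Lemma 1.* If $G=\|u_+\|_q>0$, then $\phi_j(u)=Gs_j^{q-1}$, where $s=u_+/G$ has unit $\ell_q$ norm. If $G=0$, then $\phi(u)=0$. Hölder's inequality gives

$$1\le\sum_js_j^{q-1}\le\bar n^{1/q},\qquad \sum_js_j^{q-2}\le\bar n^{2/q}.$$

Part (a) follows. Along a segment, at points where $G>0$,

$$\mathrm d\phi_j=(q-1)s_j^{q-2}\,\mathrm d(u_j)_+-(q-2)s_j^{q-1}\,\mathrm dG.$$

Hence $\phi$ is Lipschitz from $\ell_\infty$ to $\ell_1$ with constant $\Lambda=2q\bar n^{2/q}$.

We use the following fact [16, Theorem 2.1.5]. If a convex function on $\mathbb R^n$ has a gradient $\phi$ that is $\Lambda$-Lipschitz from a norm to its dual, then

$$(u-\tilde u)'(\phi(u)-\phi(\tilde u))\ge\Lambda^{-1}\|\phi(u)-\phi(\tilde u)\|_*^2.$$

Since $\hat r=(I-z\mathbf 1')'r$ and $I-z\mathbf 1'$ has $\ell_1$ operator norm at most 2, part (b) follows.

For (c), let $\phi$ and $\tilde\phi$ be the values at the states $z$ and $\tilde z$. Their arguments differ by $((\tilde z-z)'r)\mathbf 1$, and

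$$\mathcal V(\tilde z,r)-\mathcal V(z,r)=(I-\tilde z\mathbf 1')(\tilde\phi-\phi)-(\tilde z-z)\mathbf 1'\phi.\qquad∎$$

*Proof of Lemma 2.* Since $\bar\tau=1$, we have $\Xi=\sum_a\mu_a\tau_ax_a-x+d^\star w$. Also, $\sum_a\mu_a\tau_a\dot x_a=v$. Differentiating $\Xi$ gives (8). The bound $\|\Xi\|\le CX$ follows from the Cauchy–Schwarz inequality in each coordinate.

The dynamics can be written as $\dot x_a=w+(v-w-\xi_a)/\tau_a$, which gives the first bound in (9). It also gives

$$\dot\xi_a=-\frac{\xi_a}{\tau_a}+\frac{v-w}{\tau_a}+(\tau_a-1)\dot w+(w-\dot x).$$

Multiply coordinate $j$ by $\mu_a\xi_{a,j}$ and sum over $a$. The last term drops out because $\sum_a\mu_a\xi_a=0$. Thus $X_j=(\sum_a\mu_a\xi_{a,j}^2)^{1/2}$ satisfies $\dot X_j\le-\gamma X_j+C(|v_j-w_j|+|\dot w_j|)$. Sum over $j$. ∎

For a scalar signal $g$, write $\mathcal Ag(t)=\int_0^te^{-\gamma(t-s)}g(s)\,\mathrm ds$. Since $\dot b\ge-\alpha b$, for $0\le s\le t$ we have

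$$b(s)\le e^{\alpha(t-s)}b(t),\qquad \mathcal Ab\le Cb,\qquad \mathcal A(b^2)\le Cb^2,\qquad e^{-\gamma t}\le\min\{\beta b,\beta^2b^2\}.\tag{15}$$

*Proof of Lemma 3.* Write $\bar\pi_t^k(s)=\pi_t^k((s,\infty))$, and note that $\dot y=0$ at negative times. By Assumption 2 and Fubini's theorem,

$$\Big\|p^k(t)-y^k(t)+\int_0^\infty\bar\pi_t^k(s)\,\dot y^k(t-s)\,\mathrm ds\Big\|\le2Le^{-\gamma t}.\tag{16}$$

Together with Lemma 1(a), this gives

$$\|p-y\|\le CL(\mathcal A\|\dot x\|+e^{-\gamma t}),\qquad \|v\|\le C\beta(\ell+\|p-y\|).$$

Let $X_0$ be the quantity $X$ of Lemma 2 for the zero reference signal. Then $X_0(0)\le C$, and (9) gives

$$\|\dot x\|+X_0\le C(\|v\|+\mathcal A\|v\|+e^{-\gamma t}).$$

Consider an interval $[0,T]$ on which $\ell\le b$. Let $m$ be the essential supremum of $\|\dot x\|/(\beta b)$ on it, which is finite. The last two displays and (15) give $m\le C(1+\varepsilon m)$. Hence $m\le C$ for small $\varepsilon$, and $|\dot\ell|\le CL\|\dot x\|\le C\varepsilon b$. Consequently,

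$$\Big|\frac{\mathrm d}{\mathrm dt}\frac\ell b-\alpha\frac\ell b\Big(1-\frac{2\ell}b\Big)\Big|\le C\varepsilon.\tag{17}$$

For small $\varepsilon$, the ratio $\ell/b$ starts below $3/4$ and decreases whenever it lies in $[3/4,1]$. So $\ell\le b$ for all time. Since $\|w\|\le C\beta\ell$ and $X\le X_0+C\|w\|$, we obtain (11). We also obtain $\|p-y\|\le C\beta Lb$.

To prove (12), fix $t$ and $k$ and omit the superscript. For $0\le s\le t$,

$$y(t)'v(s)=\beta\,u_2'\phi(u_1),\qquad u_1=p(s)-(x(s)'p(s))\mathbf 1,\qquad u_2=y(t)-(x(s)'y(t))\mathbf 1.$$

By (11) and (15), both $u_1$ and $u_2$ are within $C\beta Le^{\alpha(t-s)}b(t)$ of $y(t)-(x(t)'y(t))\mathbf 1$. Lemma 1(a) therefore gives

$$|y(t)'v(s)-\beta G(t)^2|\le C\beta^2Le^{2\alpha(t-s)}b(t)^2.$$

Apply (9) to the scalar signals $s\mapsto y(t)'x_a(s)$, with input $y(t)'v(s)$ and constant reference $\beta G(t)^2$. The initial value of $X$ is at most $CL$. Since $2\alpha<\gamma$,

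$$|y(t)'\dot x(t)-\beta G(t)^2|\le CLe^{-\gamma t}+C\beta^2Lb(t)^2.$$

By (15), the right side is at most $C\varepsilon\beta b(t)^2$. ∎

### B. Proof of Lemma 4

Define

$$\zeta=D\mathcal F(x)w,\qquad N=\|\dot w\|,\qquad h=q\beta^2b^2,\qquad R=N+X+\|v-w\|+h.$$

The signal $\zeta$ is a Lipschitz substitute for $\dot y$, which may be discontinuous. Assumption 1, Lemma 1, (9), and (11) give, for $t\ge0$,

$$\|\dot x-w\|\le CR,\qquad \|\dot y-\zeta\|+\|\dot\zeta\|\le CLR,\qquad \|\zeta\|+\|\dot y\|\le C\beta Lb,\qquad N\le C\varepsilon\beta b.\tag{18}$$

From now on $t\ge t_0$, so that $b\le CL$. Hence

$$h\le C\varepsilon\beta b,\qquad Lh^2+\frac{h^2}{q\beta}+h(\|\zeta\|+\|\dot y\|)\le C\varepsilon\beta^2b^3.\tag{19}$$

*Step 1: Two approximations.* We claim that, for $0\le d\le d_0+2B$,

$$\|\beta\mathcal V(x^k(t),y^k(t-d))-w^k(t-d)\|\le Ch(t),\tag{20}$$

$$\|p^k(t)-y^k(t-d)-(d-d^k(t))\zeta^k(t)\|\le CL(\mathcal AR+h)(t).\tag{21}$$

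For $s\in[t-d,t]$, the bounds (11), (12), and (15) give

$$|\dot x^k(s)'y^k(t-d)|\le|\dot x^k(s)'y^k(s)|+\|\dot x(s)\|\,\|y(s)-y(t-d)\|\le C\beta b(t)^2.$$

Integrating over $s$ and applying Lemma 1(c) proves (20).

By (16), up to an error of at most $2Le^{-\gamma t}\le CLh$,

$$p^k(t)-y^k(t-d)=\int_0^\infty\big(1_{s\le d}-\bar\pi_t^k(s)\big)\,\dot y^k(t-s)\,\mathrm ds.$$

The kernel has integral $d-d^k(t)$ and absolute value at most $Ce^{-\gamma s}$. We replace $\dot y^k(t-s)$ by $\zeta^k(t)$. For $s\le t$, (18) gives

$$\|\dot y(t-s)-\zeta(t)\|\le CL\Big(R(t-s)+\int_{t-s}^tR\Big),$$

so this range contributes an error of at most $CL\,\mathcal AR$. The range $s>t$ contributes at most $Ce^{-\gamma t}\|\zeta(t)\|\le CLh$. This proves (21).

*Step 2: Control of the remainders.* Take $d=d^k(t)$ in (20) and (21), and use Lemma 1(b). Since $\|w(t)-w(t-d)\|\le C\mathcal AN$, we obtain

$$\|v-w\|\le C(\mathcal AN+h+\varepsilon\mathcal AR).\tag{22}$$

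Let $Y=\mathcal AR+(2/\gamma)X+C_1\mathcal AN$. Recall that $\frac{\mathrm d}{\mathrm dt}\mathcal Ag=g-\gamma\mathcal Ag$. Choose the structural constant $C_1$ large and then $\varepsilon$ small. By (9) and (22),

$$\dot Y\le-\tfrac\gamma2Y+C(N+h),\qquad R+\mathcal AR\le C(Y+N+h).$$

It follows that, for a structural constant $C_2$,

$$(R+\mathcal AR)^2\le-C_2\frac{\mathrm d}{\mathrm dt}Y^2+C(N^2+h^2).\tag{23}$$

Moreover, $R\le C\beta b+h$ at all nonnegative times. Hence (15) and (19) give $Y\le C\beta b$.

*Step 3: Coercivity.* Split $w(t+s)-w(t)=\Delta_1+\Delta_2$, where

$$\Delta_1=\beta\mathcal V(x(t+s),y(t))-w(t).$$

By Lemma 1(c), (11), and (12), $\limsup_{s\downarrow0}\|\Delta_1\|/s\le Ch$. By Lemma 1(b),

$$(y(t+s)-y(t))'\Delta_2\ge\frac c{q\beta}\|\Delta_2\|^2.$$

Use $\|\Delta_2\|^2\ge\frac12\|\Delta_1+\Delta_2\|^2-\|\Delta_1\|^2$, divide by $s^2$, and let $s\downarrow0$. With (19), this yields

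$$\dot y'\dot w\ge\frac c{q\beta}N^2-C\varepsilon\beta^2b^3.\tag{24}$$

*Step 4: Comparison with the constant delay $d_0$.* Let $\Delta^k=v^k(t)-\beta\mathcal V(x^k(t),y^k(t-d_0))$. By Lemma 1(b) and (21),

$$(d_0-d^k(t))\,(\zeta^k)'\Delta^k\ge\frac c{q\beta}\|\Delta^k\|^2-CL(\mathcal AR+h)\|\Delta^k\|\ge-C\varepsilon L(\mathcal AR+h)^2.$$

By hypothesis, $\sigma(d_0-d^k(t))\ge|d^\star-\bar d|/2$. Divide by $|d_0-d^k(t)|$, sum over $k$, and use (19) and (20). We get

$$\sigma\zeta'v\ge\sigma\zeta'w(t-d_0)-CL(R+\mathcal AR)^2-C\varepsilon\beta^2b^3.\tag{25}$$

*Step 5: Conclusion.* Let $\Psi(t)=\int_{t-d_0}^t(s-t+d_0)\,\dot w(s)\,\mathrm ds$. Then

$$w(t-d_0)=w-d_0\dot w+\dot\Psi,\qquad \|\Psi\|\le C\mathcal AN.$$

Combining this with (8) and (25) gives

$$\sigma\zeta'(\dot x-w)\ge|d^\star-d_0|\,\zeta'\dot w+\sigma\zeta'(\dot\Psi-\dot\Xi)-CL(R+\mathcal AR)^2-C\varepsilon\beta^2b^3.$$

By (18), replacing $\zeta$ by $\dot y$ in $\zeta'(\dot x-w)$ and in $\zeta'\dot w$ costs at most $CLR^2$. Also, $|\dot\zeta'(\Psi-\Xi)|\le CL(R+\mathcal AR)^2$. Using (24), we obtain, for a structural constant $C_3$,

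$$\sigma\dot y'(\dot x-w)\ge\frac{\mathrm d}{\mathrm dt}\big[\sigma\zeta'(\Psi-\Xi)\big]+\frac c{q\beta}N^2-C_3L(R+\mathcal AR)^2-C\varepsilon\beta^2b^3.$$

Set

$$W=\sigma\zeta'(\Psi-\Xi)+C_2C_3LY^2$$

and apply (23). Since $1/(q\beta)=L/\varepsilon$, the term $CLN^2$ is absorbed for small $\varepsilon$. The term $CLh^2$ is covered by (19). This proves (13). Finally, $|W|\le C\|\zeta\|Y+CLY^2\le C\varepsilon\beta b^2$. ∎

### C. Proofs of Theorems 1 and 2

Let $S=\ell^2/2$ and $T^k=\mathbf 1'\phi(\hat y^k)$. The chain rule gives

$$\beta\dot S=\dot x'\dot y-\dot y'(\dot x-w)-\beta\sum_kT^k\,(\dot x^k)'y^k.\tag{26}$$

By Lemma 1(a), (11), and (12),

$$\frac{\beta\ell^3}{\sqrt M}-C\varepsilon\beta b^3\le\sum_kT^k\,(\dot x^k)'y^k\le C\beta b^3.\tag{27}$$

*Proof of Theorem 1.* Contractivity gives $\dot x'\dot y\le0$. By Lemma 4 with $\sigma=1$, for $t\ge t_0$,

$$\frac{\mathrm d}{\mathrm dt}\Big(S+\frac W\beta\Big)\le-\frac{\beta\ell^3}{\sqrt M}+C\varepsilon\beta b^3.$$

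From (10) and $6b^2\ell\le2b^3+8\ell^3$, we have $\frac{\mathrm d}{\mathrm dt}b^3\le-\alpha b^3+8\alpha\ell^3$. Define

$$U=S+\frac W\beta+\frac{\beta b^3}{8\alpha\sqrt M}.$$

For small $\varepsilon$,

$$\dot U\le-c\beta b^3,\qquad |U-\ell^2/2|\le C\varepsilon b^2,\qquad U\le b^2.$$

Thus $\dot U\le-c\beta U_+^{3/2}$, and so $U(t)\le C/(\beta(t-t_0))^2$.

For $t\ge2t_0$, it follows that $\ell\le C/(\beta t)+b/4$. Substituting in (10),

$$\dot b\le-\frac\alpha2b+\frac C{\beta t}.$$

Since $\beta Lt_0\le C$, we have $b(2t_0)\le CL\le C/(\beta t_0)$. Also, $2t_0\ge4/\alpha$ for small $\varepsilon$. Comparison with a large structural multiple of $1/(\beta t)$ gives $b(t)\le C/(\beta t)$ for $t\ge2t_0$. As $\mathrm{Gap}\le\sqrt M\,b$, the theorem holds on this range.

For $t\le2t_0$, use $\mathrm{Gap}\le2ML\le C/(\beta t)$. Restoring the time unit gives the factor $\bar\tau$. ∎

*Proof of Theorem 2.* In matching pennies, $\dot x'\dot y=0$, $\ell\le\mathrm{Gap}\le\sqrt2\,\ell$, and $\|y\|\le\sqrt2\,\ell$.

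We first show that $b\le C\ell$ on $[t_0,\infty)$. The classes start from a common state, so Lemma 2 with zero reference gives $\|\dot x\|\le C\beta L$. Hence

$$|\ell(t_0)-\ell(0)|\le C\beta L^2t_0.$$

Now $\ell(0)\ge L/3$, and $\beta Lt_0\to0$ as $\beta L\to0$. Thus $\ell(t_0)\ge L/4$ for small $\varepsilon$. Since $b(t_0)\le CL$, there is a structural constant $c_0\le1/4$ with $\ell(t_0)/b(t_0)\ge c_0$. By (17), for small $\varepsilon$ the ratio $\ell/b$ increases whenever it lies in $[c_0/2,c_0]$. This proves the claim.

Summing (12) over $k$ now gives, for small $\varepsilon$,

$$\|\dot x\|\ge\frac{\dot x'y}{\|y\|}\ge\frac{\beta\ell}2.$$

For two strategies, state difference $\chi$, and payoff $(\rho,-\rho)$, formula (5) gives

$$\mathcal V_1-\mathcal V_2=(1+\chi^2)\rho-2\chi|\rho|.$$

The time derivative of this expression has absolute value at least

$$(1-|\chi|)^2|\dot\rho|-2(1+|\chi|)\,|\rho|\,|\dot\chi|.$$

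If $\ell\le L/15$, then $|\chi_1|,|\chi_2|\le1/10$. Summing over the two populations then gives

$$\|\dot w\|\ge\tfrac12\beta L\|\dot x\|\ge\tfrac14\beta^2L\ell.$$

Let $U=S-W/\beta$, so that $\ell^2/4\le U\le\ell^2$ for small $\varepsilon$. By (26), (27), and Lemma 4 with $\sigma=-1$,

$$\dot U\ge\beta\ell^2\Big(\frac{c\beta L^2}q-C\ell\Big)\qquad\text{whenever }\ell\le L/15.$$

Set $\ell_*=c_1\beta L^2/q$ with $c_1$ a small structural constant. The positive function $U$ grows at least at a fixed exponential rate whenever $U\le\ell_*^2/4$. Therefore $\liminf U\ge\ell_*^2/4$, and $\liminf\mathrm{Gap}\ge\ell_*/2$. ∎

### D. Proof of Theorem 3

The notation in this proof is local. We follow the solution from one axis to the next, as is customary for slowly oscillating solutions of delay equations [17]. Suppose that the conclusion fails. Then, for large $t$,

$$\max_k|\chi_k(t)|\le\frac1{7H}\sqrt{d/t}.\tag{28}$$

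The solution stays in the interior, because (3) bounds the relative rate of decrease of each coordinate.

*Step 1: Crossings.* The rotation $(\chi_1,\chi_2)\mapsto(-\chi_2,\chi_1)$ preserves the form of (14) and Definition 1. Call $t_m$ a *crossing* if, in suitably rotated coordinates $(u,v)$, we have $u(t_m)=0$ and $u\le0<v$ on $[t_m-d,t_m]$.

Rotate so that $u(0)\le0<v(0)$. The coordinate $v$ is nondecreasing until $u$ vanishes. By (28), $u$ does vanish, and its first zero is a crossing.

Given a crossing $t_m$, the coordinate $v$ is nondecreasing on $[t_m,t_m+d]$. It then decreases until its next zero $t_{m+1}>t_m+d$. The coordinate $u$ increases strictly on $[t_m,t_{m+1}+d]$. By (28), $t_{m+1}$ is finite, and it is again a crossing. We obtain a sequence $t_m\to\infty$.

*Step 2: Energy at the peaks.* Fix a large $m$. Set $T=t_{m+1}-t_m$ and

$$\theta=H\sup_{t\ge t_m-d}\max_k|\chi_k(t)|\le\tfrac13.$$

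In Steps 2 and 3, shift time so that the crossing occurs at 0. Let $a$ and $g$ be the functions $s\mapsto f^k(0,Ls)$ of the populations corresponding to $u$ and $v$. Up to factors in $[1-\theta,1+\theta]$, we have $\dot u=a(v(t-d))$ and $\dot v=-g(u(t-d))$.

Define $E_m=\int_0^{v(d)}a$. The same definition at the next crossing gives $E_{m+1}=\int_0^{u(T+d)}g$. Changing variables, we obtain $E_m\le(1+\theta)I$ and $E_{m+1}\ge(1-\theta)J$, where

$$I=\int_0^{T-d}a(v(d+s))\,g(u(s))\,\mathrm ds,\qquad J=\int_{-d}^{T-d}a(v(d+s))\,g(u(s+2d))\,\mathrm ds.$$

*Step 3: The delay adds energy.* Step 1, applied to the preceding crossing, gives $v\le v(-d)$ on $[-2d,-d]$ and $v\ge v(-d)$ on $[-d,d]$. For $0\le s\le2d$, it follows that

$$|u(-s/2)|\le\tfrac{1+\theta}2\,s\,a(v(-d))\le(1-\theta)\,s\,a(v(-d))\le u(s).$$

Since $g$ is odd and nondecreasing, for $0\le s\le\min\{2d,T-d\}$ we get

$$v(d)-v(d-s/2)\le\frac{1+\theta}2\int_0^sg(u(t))\,\mathrm dt\le v(d)-v(d+s).\tag{29}$$

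Fix a level $\eta>0$. The set of $s\in[0,T-d]$ with $a(v(d+s))>\eta$ is an initial interval. Suppose that its length $\kappa$ is positive, and let $\delta=\min\{\kappa/2,d\}$. By (29), $a(v(d+s))>\eta$ also holds for $s\in(-\delta,0]$. The function $g(u(\cdot))$ is nonnegative and nondecreasing on $[0,T+d]$. Hence

$$\int_{-\delta}^\kappa g(u(s+2d))\,\mathrm ds\ge\int_0^{\kappa+\delta}g(u(s))\,\mathrm ds\ge\Big(1+\frac\delta\kappa\Big)\int_0^\kappa g(u(s))\,\mathrm ds.$$

Since $\delta/\kappa\ge d/(2T)$, integration over $\eta$ gives $J\ge(1+d/(2T))I$. Using $\theta\le1/3$ and $d<T$, we conclude that

$$\ln\frac{E_m}{E_{m+1}}\le3\theta-\frac d{3T}\le\frac{27\theta^2T}{4d}.\tag{30}$$

*Step 4: Contradiction.* By (28), $\theta^2\le2d/(49t_m)$ for large $m$. If $T\le t_m$, then $T/t_m\le\ln(t_{m+1}/t_m)/\ln2$, and (30) gives

$$\ln\frac{E_m}{E_{m+1}}\le\frac25\ln\frac{t_{m+1}}{t_m}.$$

If $T>t_m$, the same bound holds for large $m$, because $3\theta\to0$. Summing over $m$, we find that $E_mt_m^{2/5}$ is bounded away from zero. But $a$ is bounded near zero, so (28) gives $E_m=O(t_m^{-1/2})$. This is a contradiction. ∎
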